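\documentclass[final]{siamltex}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\allowdisplaybreaks
\newtheorem{example}{Example}[section]
\newcommand{\seq}{\lesssim_{\mathrm{s}}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\one}{\mathbf{1}}

\title{Comparison of Information Structures for Zero-Sum Games with Observed Actions and Undecidability of the Resulting Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blackwell's theorem for one decision maker, and P\k{e}ski's theorem for zero-sum games with simultaneous moves, reduce the comparison of two information structures to the existence of garbling kernels. For finite spaces this is a linear program. We study the same comparison over \emph{sequential} zero-sum games, in which the state and the private measurements are drawn once, and the players then move one at a time on a finite tree and observe all actions. Our main result is that the resulting ordering is undecidable. This holds for a binary state, rational probabilities, and mutually independent measurements with values in finite sets of fixed size. Consequently, the ordering has no characterization by finite, algorithmically checkable certificates such as garblings. We also obtain (i) a characterization of the ordering in standard Borel spaces, by an infinite family of simulation conditions and without absolute continuity assumptions, and (ii) an example of information which has positive value in a simultaneous-move game and no value in any sequential game.
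\end{abstract}

\section{Introduction}

When is one information structure better than another, whatever the problem in which it will be used? For a single decision maker, Blackwell \cite{Blackwell} showed that this happens exactly when the second is a garbling of the first. A statement about infinitely many decision problems is thereby reduced to one linear equation in one stochastic kernel.

Zero-sum games are the main strategic setting to which this theory has been extended. Following work of Gossner and Mertens \cite{GM}, P\k{e}ski \cite{Peski} characterized the ordering of finite information structures by one linear equation in two kernels. Gensbittel, P\k{e}ski, and Renault \cite{GPR} gave a quantitative version for countable spaces. Hogeboom-Burr and Y\"uksel studied standard Borel spaces \cite{HY} and games between two teams \cite{HYteams}, and in \cite{HY} they point to other classes of zero-sum games as a direction in which the ordering result could be extended.

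P\k{e}ski's converse uses a game in which both players report their measurements simultaneously. Many zero-sum problems offer no such opportunity. In signaling, in the betting rounds of poker, and in adversarial debate, the players take turns and every action is seen, so that a player cannot act on information without disclosing some of it. These are the sequential games with incomplete information of Ponssard and Zamir \cite{PZ}. The following example shows that they value information differently.

\begin{example}\label{ex}
A state $x\in\{0,1\}$ is uniformly distributed, and Player 1 reads a binary sensor. When $x=1$, the sensor works with probability $1/2$, and then it outputs $1$. In all other cases it outputs a fair coin. Player 2 knows $x$. When $x=1$, he is also told whether the sensor worked (structure $\mu$), or he is told its output (structure $\nu$). He is better informed under $\nu$, since he can simulate the first report from the second.

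Suppose that the players simultaneously choose bits $u^1,u^2$. Player 1 pays $4$ if $u^1\ne x$, and she pays a further $1$ if $x=1$ and $u^2=u^1$. Following the sensor is a dominant policy for her. The value is $15/8$ under $\mu$ and $2$ under $\nu$.

On the other hand, every finite game in which the players move one at a time and observe each other's actions has the same value under $\mu$ and $\nu$, regardless of its length and its stakes (Proposition \ref{worthless}). \hfill $\diamond$
\end{example}

Garbling is therefore not necessary for one structure to be better than another in all sequential games, and one would like to know which condition replaces it. In this paper we show that no finitely checkable condition does. The ordering is undecidable, although its input consists only of two finite probability tables.

\section{A review of prior results and contributions}

\subsection{Comparison of information structures in simultaneous-move games}
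An \emph{information structure} is a probability measure $\mu$ on a product $\mathbb{X}\times\mathbb{Y}^1\times\mathbb{Y}^2$ of standard Borel spaces. Here $x$ is the state, Player 1 (the minimizer) observes $y^1$, and Player 2 (the maximizer) observes $y^2$. Two structures under comparison have the same state space and the same prior $\zeta$, but their measurement spaces may differ. We write $\kappa^i\mu$ for the structure obtained by passing $y^i$ through a stochastic kernel $\kappa^i$, and $V^*(G,\mu)$ for the value of a game $G$ under $\mu$. We write $\nu\lesssim\mu$ if there are kernels such that
\begin{equation}\label{garble}
\kappa^1\nu=\kappa^2\mu .
\end{equation}

\begin{theorem}[P\k{e}ski \cite{Peski}]\label{peski}
For finite spaces, $V^*(G,\nu)\le V^*(G,\mu)$ for every finite simultaneous-move zero-sum game $G$ if and only if $\nu\lesssim\mu$.
\end{theorem}

The main result of \cite{HY} is the corresponding statement for compact measurement spaces and structures which are absolutely continuous with respect to a product measure.

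\subsection{Comparison of information structures in sequential games}

\begin{definition}
A \emph{protocol} is a finite rooted tree in which each internal node belongs to one of the two players. A \emph{sequential game} is a protocol together with a bounded measurable cost $c(x,h)$, where $h$ ranges over the leaves.
\end{definition}

After $(x,y^1,y^2)$ has been drawn, play starts at the root, and the owner of the current node selects one of its children. Both players always know the current node. A policy $\gamma^i$ thus assigns to each node of Player $i$ a kernel from $\mathbb{Y}^i$ to the children of that node. Let $r^i(y^i,h)$ be the product of the probabilities which $\gamma^i$ gives to the moves of Player $i$ on the path to the node $h$. The law of the state and the leaf is
\[
P_\mu^{\gamma^1,\gamma^2}(dx,h)=\int_{\mathbb{Y}^1\times\mathbb{Y}^2} r^1(y^1,h)\,r^2(y^2,h)\,\mu(dx,dy^1,dy^2),
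\]
and the expected cost is the integral of $c$ under this law. We use the same definitions when $\mu$ is any finite nonnegative measure.

\begin{definition}
We write $\nu\seq\mu$ if $V^*(G,\nu)\le V^*(G,\mu)$ for every sequential game $G$.
\end{definition}

\subsection{Dynamic comparisons and undecidability}
Dynamic versions of Blackwell's theorem for one decision maker are given in \cite{Greenshtein,deOliveira}. P\k{e}ski and Toikka \cite{PT} compare Markov state processes in zero-sum games with one informed player. In those works information arrives over time. Here it is fixed at the outset, and both players hold some.

Our reduction starts from the emptiness problem for probabilistic automata \cite{Paz}, in the following fixed-dimension form; see also \cite{Hirvensalo}.

\begin{theorem}[Blondel and Canterini \cite{BC}]\label{pfa}
There is an integer $d_0$ for which the following problem is undecidable. Given rational row-stochastic $d_0\times d_0$ matrices $P_1,P_2$, a rational probability vector $\pi_0$, a set $S\subset\{1,\dots,d_0\}$, and a rational $\lambda\in[0,1]$, determine whether
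\begin{equation}\label{empty}
\pi_0^{\top}P_{l_1}\cdots P_{l_k}\one_S\le\lambda\qquad\text{for all } k\ge0 \text{ and } l_1,\dots,l_k\in\{1,2\}.
\end{equation}
\end{theorem}

It does not matter whether $k=0$ is allowed, since one can replace $\pi_0^\top$ by $\pi_0^\top P_1$ and by $\pi_0^\top P_2$. Probabilistic automata also underlie undecidability results for partially observed control \cite{MHC} and for the comparison of labelled Markov decision processes \cite{FKS}. In those problems a controlled Markov chain is part of the input. In ours the state does not move, and the products in (\ref{empty}) have to be produced by Bayesian updating alone.

\subsection{Contributions}
\begin{itemize}
\item[(i)] We prove that $\seq$ is undecidable, already for a binary state and independent measurements in finite sets of fixed size (Theorem \ref{main}). It follows that $\seq$ admits no complete system of finite certificates, and that the size of the smallest game refuting a comparison has no computable bound (Corollary \ref{cor}).
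\item[(ii)] As a supporting result, we characterize $\seq$ in arbitrary standard Borel spaces by a simulation condition imposed on every protocol (Theorem \ref{sim}). By (i), this infinite family of conditions cannot be replaced by an effectively checkable one.
\item[(iii)] We show that two structures can have the same value in all sequential games without having the same value in all simultaneous-move games (Proposition \ref{worthless}).
\end{itemize}

\section{Supporting Results on Existence of Saddle-Points and Comparison for Sequential Games with Standard Borel Spaces}

\subsection{On Existence of Saddle-Points and a Recursion for the Value}
The next lemma is standard. Part (ii) is the splitting recursion of \cite{AM,PZ}, and the proof of part (i) uses realization plans as in \cite{vonStengel}.

\begin{lemma}\label{rec}
Let $G$ be a sequential game and $\mu$ a finite measure.
\begin{itemize}
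\item[(i)] The game has a saddle-point.
\item[(ii)] Suppose that the root belongs to Player $i$, and let $G_1,\dots,G_k$ be the games starting at its children. Then $V^*(G,\mu)$ is the minimum (if $i=1$) or the maximum (if $i=2$) of $\sum_jV^*(G_j,\varphi_j\mu)$ over measurable functions $\varphi_j(y^i)\ge0$ with $\sum_j\varphi_j=1$.
\item[(iii)] If $\mathbb{Y}^2$ is finite, then $V^*(G,\beta\mu)$ is a concave and positively homogeneous function of the weights $\beta(y^2)\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu^i$ be the marginal of $\mu$ on $\mathbb{Y}^i$. The family $r^i=(r^i(\cdot,h))_h$ takes values in $[0,1]$ and equals $1$ at the root. Its value at a node of Player $i$ is the sum of its values at the children, and it is unchanged by a move of the opponent. Conversely, taking ratios shows that any family with these properties $\mu^i$-almost everywhere comes from a policy. The policies of Player $i$ are thus represented by a convex, weak$^*$ compact subset of a finite power of $L^\infty(\mu^i)$.

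Fix a bounded cost and a policy of the opponent. Conditioning on $y^i$ shows that the expected cost is a weak$^*$ continuous linear function of $r^i$. Part (i) now follows from the minimax theorem \cite{Fan}.

For (ii), a policy of Player $i$ consists of the probabilities $\varphi_j$ and a policy in each $G_j$. The expected cost is the sum over $j$ of the expected costs in $G_j$ under $\varphi_j\mu$, and the opponent optimizes each term separately. The min-max expression for the value gives the claim for $i=1$, and the max-min expression gives it for $i=2$.

For (iii), fix a policy of Player 1. Player 2 optimizes separately for each $y^2$, so his best payoff is linear in $\beta$. The value is the minimum of these linear functions.
\end{proof}

\subsection{On a Characterization through Simulation of Protocols}
The separation argument used for simultaneous moves \cite{Peski,GPR} can be applied to one protocol at a time.

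\begin{theorem}\label{sim}
Let $\nu,\mu$ be standard Borel information structures with the same prior. Then $\nu\seq\mu$ if and only if the following holds. For every protocol, every policy $\gamma^1$ of Player 1 under $\mu$, and every policy $\eta^2$ of Player 2 under $\nu$, there are policies $\eta^1$ under $\nu$ and $\gamma^2$ under $\mu$ such that
\begin{equation}\label{match}
P_\nu^{\eta^1,\eta^2}=P_\mu^{\gamma^1,\gamma^2}.
\end{equation}
\end{theorem}

\begin{proof}
Assume the condition, and let $G$ be a sequential game. Take $\gamma^1$ optimal under $\mu$ and $\eta^2$ optimal under $\nu$. Then
\[
V^*(G,\nu)\le\int c\,dP_\nu^{\eta^1,\eta^2}=\int c\,dP_\mu^{\gamma^1,\gamma^2}\le V^*(G,\mu).
\]

Conversely, suppose that the condition fails for some protocol, $\gamma^1$, and $\eta^2$. Identify each law of $(x,h)$ with its densities with respect to $\zeta$, one for each leaf. The sets $\{P_\nu^{\eta^1,\eta^2}\}_{\eta^1}$ and $\{P_\mu^{\gamma^1,\gamma^2}\}_{\gamma^2}$ are then disjoint subsets of a finite power of $L^1(\zeta)$. By the proof of Lemma \ref{rec}, they are continuous affine images of compact convex sets, when $L^1(\zeta)$ carries its weak topology. The Hahn--Banach theorem gives a bounded measurable $c$ with
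\[
\min_{\eta^1}\int c\,dP_\nu^{\eta^1,\eta^2}>\max_{\gamma^2}\int c\,dP_\mu^{\gamma^1,\gamma^2}.
\]
For the game $G$ with this cost, the left side is at most $V^*(G,\nu)$ and the right side is at least $V^*(G,\mu)$. Hence $\nu\seq\mu$ fails.
\end{proof}

If (\ref{garble}) holds, then (\ref{match}) is obtained by letting $\eta^1$ apply $\kappa^1$ and follow $\gamma^1$, and letting $\gamma^2$ apply $\kappa^2$ and follow $\eta^2$. Thus
\begin{equation}\label{implies}
\nu\lesssim\mu\quad\Longrightarrow\quad\nu\seq\mu .
\end{equation}
In (\ref{match}), however, a player may revise the garbling in the light of what has been said. The next section shows how much this freedom allows.

\section{Comparison of Information Structures for Sequential Zero-Sum Games is Undecidable}

Fix an instance of the problem in Theorem \ref{pfa}. We construct finite structures $\nu,\mu$ such that $\nu\seq\mu$ if and only if (\ref{empty}) holds.

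The idea is the following. Under $\nu$, the measurement of Player 2 is a vertex of a small graph, and his actions move the public belief $b$ about this vertex. To simulate him, Player 2 under $\mu$ must maintain, for each edge $e$, a vector-valued martingale $\xi_e$ which vanishes whenever a linear function $f_e(b)$ vanishes. He can take $\xi_e=f_e(b)q_e$ and rewrite the ``register'' $q_e$ at the zeros of $f_e(b)$. Linear inequalities between neighboring registers must hold when $b$ is concentrated on a vertex. By steering $b$ around the graph, one forces the registers to follow a computation of the automaton.

Changing a multiplier only at the zeros of a martingale is the device behind the balayage formula of Az\'ema and Yor \cite[Chapter VI.4]{RY}. The use of arbitrarily long cyclic sequences of splittings is in the spirit of Aumann and Hart \cite{AH}.

\subsection{The construction}
Inequalities and absolute values of vectors are coordinatewise, and $\one$ is the vector of ones.

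\medskip\noindent{\bf The graph.}
Let $(\mathcal{V},\mathcal{E})$ consist of two directed triangles which share exactly one vertex $o$. It has five vertices and six edges, and two distinct edges share at most one vertex. An edge $e$ has tail $e^-$ and head $e^+$. We write $e\to e'$, and call $e'$ a \emph{successor} of $e$, if $e^+=(e')^-$. Let $\St(v)$ be the set of edges incident to $v$.

Label the two edges leaving $o$ with $P_1$ and $P_2$, and the other edges with the identity matrix. Write $P_e$ for the label of $e$. Put $d=d_0+1$ and
\[
M_e=\begin{pmatrix}\frac12P_e&\frac12\one\\[2pt]0&1\end{pmatrix},\qquad
g=\begin{pmatrix}\lambda\one-\one_S\\0\end{pmatrix},\qquad
\pi=\begin{pmatrix}\pi_0\\0\end{pmatrix}.
\]
Each $M_e$ is a row-stochastic $d\times d$ matrix. Fix edges $e_{-1}\to e_0$ with $e_0^+=o$. A \emph{walk} of length $n\ge0$ is a sequence $W=(e_0\to e_1\to\dots\to e_n)$ starting with this $e_0$. Set $g_W=M_{e_n}\cdots M_{e_1}g$. Its last coordinate is zero, so $|g_W|\le2^{-n}\one$. Condition (\ref{empty}) is equivalent to
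\begin{equation}\label{positive}
\pi^\top g_W\ge0\qquad\text{for every walk }W.
\end{equation}

Let $\tau=1/40$, and define
\[
f_e(e^-)=\tau,\qquad f_e(e^+)=1,\qquad f_e(v)=-3\ \text{ for the other three vertices } v.
\]
Functions on $\mathcal{V}$ are extended linearly to vectors, so that $f_e(b)=\sum_vb(v)f_e(v)$. For $b$ in the set $\mathcal{P}(\mathcal{V})$ of probability vectors, let
\[
D(b)=\{e:f_e(b)\ge0\},\qquad D^+(b)=\{e:f_e(b)>0\}.
\]

\begin{lemma}\label{geom}
\begin{itemize}
\item[(i)] For every $b\in\mathcal{P}(\mathcal{V})$ there is a vertex $v$ with $D(b)\subset\St(v)$.
\item[(ii)] If $e\to e'$ and $v=e^+$, there is a rational vector $\omega_{e,e'}\in[1,34]^{\mathcal{V}}$ such that $f_e$ and $f_{e'}$ both vanish at $\omega_{e,e'}-\delta_v$. In particular, $f_e(\omega_{e,e'})=1$ and $f_{e'}(\omega_{e,e'})=\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
If $f_e(b)\ge0$, then $b$ gives mass at most $1/4$ to the vertices outside $e$. Hence any three edges of $D(b)$, not necessarily distinct, share a vertex. Since two distinct edges share at most one vertex, (i) follows.

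For (ii), let $A=(33-\tau)/(1+3\tau)\in[30,31]$. Let $\omega_{e,e'}-\delta_v$ equal $A$ at $v$, equal $9-\tau A$ at $(e')^+$, and equal $1$ at the other three vertices. At this vector, $f_e$ equals $\tau+A-3(9-\tau A)-6=0$, and $f_{e'}$ equals $\tau A+(9-\tau A)-9=0$.
\end{proof}

\medskip\noindent{\bf Plans.}
A \emph{plan} is an array $\hat q=(\hat q_e)_{e\in\mathcal{E}}$ of vectors in $[-1,1]^d$, together with a set of \emph{base vertices} and a number $\rho$, of one of the following two kinds.
\begin{itemize}
\item The \emph{plan of a walk} $W=(e_0\to\dots\to e_n)$ has $\hat q_{e_n}=g_W$, has $\hat q_e=M_eg_W$ for each successor $e$ of $e_n$, and has $\hat q_e=2^{-n}\one$ for all other edges. Its base vertices are the two endpoints of $e_n$, and $\rho=2^{-n}$.
\item A \emph{constant plan} has $\hat q_e=t\one$ for all $e$, with a common $t\in[0,1]$. Every vertex is a base vertex, and $\rho=0$.
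\end{itemize}

\medskip\noindent{\bf Checks.}
Let $\mathcal{I}=\mathcal{E}\times\{1,\dots,d\}$, and identify $\mathbb{R}^{\mathcal{I}}$ with $(\mathbb{R}^d)^{\mathcal{E}}$. A \emph{check} $r$ consists of a vertex $v(r)$ and a linear form $\ell_r$ on $\mathbb{R}^{\mathcal{I}}$. The set $\mathcal{R}$ of checks has the following members:
\begin{align*}
&v(r)=e^+,\quad \ell_r(\xi)=(\xi_{e'}-\tau M_{e'}\xi_e)_i, &&\text{for } e\to e' \text{ and } 1\le i\le d,\\
&v(r)=e^+,\quad \ell_r(\xi)=-\pi^\top\xi_e, &&\text{for } e\in\mathcal{E}.
\end{align*}

Let $J=2|\mathcal{I}|+|\mathcal{R}|$. Let $\mathcal{Z}$ be the set of points $z=(\xi,w,\sigma)\in\mathbb{R}^{\mathcal{I}}\times\mathbb{R}^{\mathcal{I}}\times\mathbb{R}^{\mathcal{R}}$ such that $\xi\ge-12\cdot\one$, $w\ge-12\cdot\one$, $\sigma\ge0$, and the sum of all coordinates is at most $1006J$. This is a simplex with $J+1$ rational vertices. Each $z\in\mathcal{Z}$ is the mean of a unique probability measure $\Lambda_z$ on these vertices, and $\Lambda_z$ is affine in $z$.

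For $b\in\mathcal{P}(\mathcal{V})$, $\theta\in[-4,4]^{\mathcal{I}}$, and $q\in[-1,1]^{\mathcal{I}}$, define $z(b,\theta,q)=(\xi,w,\sigma)$ by
\begin{equation}\label{zdef}
\xi_e=f_e(b)q_e,\qquad w_e=f_e(b)\theta_e,\qquad \sigma_r=1000\big(1-b(v(r))\big)-\ell_r(\xi).
\end{equation}
This point is affine in $b$. The coordinates of $\xi$ and $w$ are bounded in absolute value by $3$ and $12$ respectively, and $|\ell_r(\xi)|\le6$. Therefore $z(b,\theta,q)\in\mathcal{Z}$ as soon as $\sigma\ge0$.

\medskip\noindent{\bf The information structures.}
Let $\mathbb{X}=\{0,1\}$, and let $\mathcal{M}$ be the disjoint union of $\mathcal{I}$ and $\mathcal{R}$. In both structures, Player 1 observes a pair $(m,s)\in\mathcal{M}\times\{-1,1\}$. Under $\nu$, Player 2 observes a vertex $v$ of the graph. Under $\mu$, he observes a vertex $z=(\xi,w,\sigma)$ of $\mathcal{Z}$. Define
\begin{align*}
F_m(s,v)&=5s\,f_e(v), & \tilde F_m(s,z)&=w_m+s\,\xi_m, &&\text{if } m=(e,i)\in\mathcal{I},\\
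F_m(s,v)&=1000\cdot 1_{\{v\ne v(m)\}}, & \tilde F_m(s,z)&=\ell_m(\xi)+\sigma_m, &&\text{if } m\in\mathcal{R}.
\end{align*}
Let $(t_m)_{m\in\mathcal{M}}$ enumerate the numbers $j/(|\mathcal{M}|+1)$, $1\le j\le|\mathcal{M}|$. Choose a rational $\epsilon>0$ so small that all values of $\epsilon|F_m|$ and $\epsilon|\tilde F_m|$ are less than $1/(2|\mathcal{M}|+2)$.

For a nonnegative measure $\alpha$ on $\mathcal{M}\times\{-1,1\}$, we define two families of finite measures.
\begin{itemize}
\item For $b\in\mathcal{P}(\mathcal{V})$, the measurements under $\nu[\alpha,b]$ are distributed according to $\alpha\otimes b$. Given them, $x=1$ with probability $t_m+\epsilon F_m(s,v)$.
\item For $\bar z\in\mathcal{Z}$, the measurements under $\mu[\alpha,\bar z]$ are distributed according to $\alpha\otimes\Lambda_{\bar z}$. Given them, $x=1$ with probability $t_m+\epsilon\tilde F_m(s,z)$.
\end{itemize}
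The two families are linked by the nonnegative linear map
\begin{equation}\label{Tdef}
(T_{\theta,q}\alpha)(m,s)=\sum_{s'=\pm1}\alpha(m,s')\,\frac12\Big(1+\frac{s(\theta_m+s'q_m)}{5}\Big),
\end{equation}
where $\theta_m=q_m=0$ for $m\in\mathcal{R}$. This map preserves the mass of each $m$. From (\ref{zdef}) and (\ref{Tdef}) we also have, for each $m$,
\[
\sum_s(T_{\theta,q}\alpha)(m,s)\,F_m(s,b)=\sum_s\alpha(m,s)\,\tilde F_m\big(s,z(b,\theta,q)\big).
\]
Since $\tilde F_m$ is linear in $z$, it follows that, whenever $z(b,\theta,q)\in\mathcal{Z}$,
\begin{equation}\label{marg}
\nu[T_{\theta,q}\alpha,b]\ \text{ and }\ \mu[\alpha,z(b,\theta,q)]\ \text{ have the same marginal on } (x,m).
\end{equation}

Finally, let $\alpha^0$ be the uniform probability measure. Let $b^0=C\omega_{e_{-1},e_0}$, where $C>0$ normalizes the total mass to one. Let $q^0$ be the plan of the walk of length zero, and let $z^0=z(b^0,0,q^0)$. For every $v$ we have $1000(1-b^0(v))\ge4000/170>6$, so $z^0\in\mathcal{Z}$. We set
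\[
\nu=\nu[\alpha^0,b^0],\qquad\mu=\mu[\alpha^0,z^0].
\]
Since $T_{0,q^0}\alpha^0=\alpha^0$, property (\ref{marg}) applies to this pair. In particular, $\nu$ and $\mu$ have the same prior.

\subsection{The reduction}
Call $(b,\theta,q)\in\mathcal{P}(\mathcal{V})\times[-4,4]^{\mathcal{I}}\times[-1,1]^{\mathcal{I}}$ \emph{admissible} if there is a plan $\hat q$, with associated number $\rho$, such that
\begin{itemize}
\item[(A1)] $q_e=\hat q_e$ for all $e\in D^+(b)$;
\item[(A2)] $D^+(b)\subset\St(u)$ for some base vertex $u$ of the plan;
\item[(A3)] $|\theta|+|q-\hat q|\le(4-4\rho)\one$.
\end{itemize}
The triple $(b^0,0,q^0)$ is admissible with the plan $q^0$. Indeed, $e_{-1}$ and $e_0$ belong to $D^+(b^0)$, so Lemma \ref{geom}(i) gives $D^+(b^0)\subset\St(e_0^-)$.

Call $b$ and $b'$ \emph{adjacent} if $f_e(b)f_e(b')\ge0$ for every $e$. The next lemma describes how the registers are rewritten. The offset $\theta$ absorbs the effect of the rewriting on what Player 1 has already revealed. It stays bounded because the changes of plan are summable.

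\begin{lemma}\label{update}
Let $(b,\theta,q)$ be admissible.
\begin{itemize}
\item[(i)] If (\ref{positive}) holds, then $z(b,\theta,q)\in\mathcal{Z}$.
\item[(ii)] For every $\alpha\ge0$ there are $\theta',q'$ such that
\[
T_{\theta',q'}\alpha=T_{\theta,q}\alpha,\qquad z(b,\theta',q')=z(b,\theta,q),
\]
and $(b',\theta',q')$ is admissible for every $b'$ adjacent to $b$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\hat q$, $\rho$, and $u$ be as in (A1)--(A3).

\textit{\textbf{Step (1)}}: Assume (\ref{positive}). We first show that, at each base vertex $v$,
\begin{equation}\label{local}
\hat q_{e'}\le M_{e'}\hat q_e\quad\text{and}\quad\pi^\top\hat q_e\ge0\qquad\text{whenever } e\to e' \text{ and } e^+=v.
\end{equation}
For a constant plan this follows from $M_{e'}\one=\one$. Consider the plan of a walk $W$ of length $n$. At $v=e_n^-$, every incoming edge carries $2^{-n}\one$, and every outgoing edge carries at most $2^{-n}\one$. At $v=e_n^+$, every incoming edge carries a vector which is at least $g_W$, and every outgoing edge $e'$ carries $M_{e'}g_W$. In both cases (\ref{local}) follows, since $M_{e'}$ is row-stochastic, $\pi\ge0$, and $\pi^\top g_W\ge0$.

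\textit{\textbf{Step (2)}}: To prove (i), fix a check $r$, put $v=v(r)$, and write $\xi(b)=(f_e(b)q_e)_e$. We must show that $\ell_r(\xi(b))\le1000(1-b(v))$.

Suppose that $\St(v)\subset D^+(b)$. As $\St(v)$ contains at least two edges, (A2) gives $v=u$. By (A1) and (\ref{local}), $\ell_r(\xi(\delta_v))\le0$. By linearity in $b$, we get $\ell_r(\xi(b))\le6(1-b(v))$.

Otherwise, some $e\in\St(v)$ satisfies $0\ge f_e(b)\ge\tau b(v)-3(1-b(v))$. Then $1-b(v)\ge1/121$, and $\ell_r(\xi(b))\le6\le1000(1-b(v))$. This proves (i).

\textit{\textbf{Step (3)}}: For (ii), use Lemma \ref{geom}(i) to choose $u'$ with $D(b)\subset\St(u')$. We claim that there is a plan $\hat q'$, with associated number $\rho'$, such that
\begin{equation}\label{newplan}
u' \text{ is a base vertex},\qquad \hat q'=\hat q\ \text{ on } D^+(b),\qquad |\hat q'-\hat q|\le4(\rho-\rho')\one .
\end{equation}
If $u'$ is a base vertex of the current plan, keep that plan. If not, the current plan is that of a walk $W$ with last edge $e_n$, and $u'$ is not an endpoint of $e_n$. The set $D^+(b)\subset\St(u)\cap\St(u')$ then contains at most one edge, and this edge is not $e_n$. There are two cases.
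\begin{itemize}
\item If $D^+(b)=\{e\}$ for a successor $e$ of $e_n$, take the plan of the walk obtained by appending $e$ to $W$. Both plans assign $M_eg_W$ to $e$, the vertex $u'$ is an endpoint of $e$, and $\rho'=\rho/2$.
\item Otherwise $\hat q_e=\rho\one$ on $D^+(b)$. Take the constant plan with $t=\rho$, so that $\rho'=0$.
\end{itemize}
In either case all entries of both plans lie in $[-\rho,\rho]$, and $2\rho\le4(\rho-\rho')$. This proves (\ref{newplan}).

\textit{\textbf{Step (4)}}: Let $a_m\in[-1,1]$ be the conditional mean of $s$ given $m$ under $\alpha$, with $a_m=0$ if $m$ has mass zero. Define
\[
q'_e=\begin{cases}\hat q'_e,&e\in D(b),\\ q_e,&e\notin D(b),\end{cases}
\qquad\quad \theta'_m=\theta_m+a_m(q_m-q'_m)\quad(m\in\mathcal{I}).
\]
Then
\[
|\theta'|+|q'-\hat q'|\le|\theta|+|q-\hat q'|\le(4-4\rho')\one,
\]
which is (A3) for the new plan. If $b'$ is adjacent to $b$, then $D^+(b')\subset D(b)\subset\St(u')$, which gives (A1) and (A2) at $b'$.

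The measure $T_{\theta,q}\alpha$ depends on $(\theta,q)$ only through the numbers $\theta_m+a_mq_m$, and these have not changed. Also, $(\theta'_e,q'_e)$ differs from $(\theta_e,q_e)$ only if $e\in D(b)\setminus D^+(b)$, that is, only if $f_e(b)=0$. By (\ref{zdef}), $z(b,\theta',q')=z(b,\theta,q)$.
\end{proof}

\begin{lemma}\label{forward}
If (\ref{positive}) holds, then $\nu\seq\mu$.
\end{lemma}

\begin{proof}
We prove by induction on the depth of the sequential game $G$ that
\begin{equation}\label{ind}
V^*\big(G,\nu[T_{\theta,q}\alpha,b]\big)\le V^*\big(G,\mu[\alpha,z(b,\theta,q)]\big)
\end{equation}
for all $\alpha\ge0$ and all admissible $(b,\theta,q)$. The right side is defined by Lemma \ref{update}(i). The lemma is the case $\alpha=\alpha^0$ and $(b,\theta,q)=(b^0,0,q^0)$.

At depth zero the cost depends only on $x$, and (\ref{ind}) follows from (\ref{marg}). For positive depth, let $G_1,\dots,G_k$ be the games at the children of the root.

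\textit{\textbf{Step (1)}}: Suppose that the root belongs to Player 1. By Lemma \ref{rec}(ii), the right side of (\ref{ind}) equals $\sum_jV^*(G_j,\mu[\alpha_j,z(b,\theta,q)])$ for some decomposition $\alpha=\sum_j\alpha_j$ into nonnegative measures. Since $T_{\theta,q}\alpha=\sum_jT_{\theta,q}\alpha_j$, the left side is at most $\sum_jV^*(G_j,\nu[T_{\theta,q}\alpha_j,b])$. The induction hypothesis compares the two sums term by term.

\textit{\textbf{Step (2)}}: Suppose from now on that the root belongs to Player 2. Fix $\alpha$ and $(b,\theta,q)$, and put $\bar\alpha=T_{\theta,q}\alpha$. The function $\Phi(z)=V^*(G,\mu[\alpha,z])$ is bounded on $\mathcal{Z}$, and it is concave by Lemma \ref{rec}(iii). For $p\in\mathcal{P}(\mathcal{V})$, let
\begin{align*}
Z(p)&=\{z(p,\tilde\theta,\tilde q):\ (p,\tilde\theta,\tilde q)\text{ is admissible and } T_{\tilde\theta,\tilde q}\,\alpha=\bar\alpha\},\\
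\Psi(p)&=\inf_{z\in Z(p)}\Phi(z).
\end{align*}
If a segment is subdivided at the finitely many points where some $f_e$ changes sign, then consecutive points are adjacent. Since $Z(b)$ is nonempty, Lemma \ref{update}(ii) shows that every $Z(p)$ is nonempty. Thus $\Psi$ is finite.

For $z\in Z(p)$, the induction hypothesis gives
\[
V^*(G_j,\nu[\bar\alpha,p])\le V^*(G_j,\mu[\alpha,z])\le\Phi(z),
\]
where the second inequality holds because Player 2 may choose the $j$th child with certainty. Hence
\begin{equation}\label{majorant}
V^*(G_j,\nu[\bar\alpha,p])\le\Psi(p)\qquad\text{for all } j \text{ and } p .
\end{equation}

\textit{\textbf{Step (3)}}: We show that $\Psi$ is concave. Suppose first that $p=tp'+(1-t)p''$, where $t\in[0,1]$ and both $p'$ and $p''$ are adjacent to $p$. Let $z\in Z(p)$. By Lemma \ref{update}(ii), we can write $z=z(p,\theta',q')$ in such a way that $z'=z(p',\theta',q')$ lies in $Z(p')$ and $z''=z(p'',\theta',q')$ lies in $Z(p'')$. Since (\ref{zdef}) is affine in its first argument, $z=tz'+(1-t)z''$. Using the concavity of $\Phi$ and taking the infimum over $z$, we obtain
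\begin{equation}\label{locconc}
\Psi(p)\ge t\Psi(p')+(1-t)\Psi(p'').
\end{equation}

Now take any segment and any point on it. Subdivide the segment at this point and at the points where some $f_e$ changes sign. Inequality (\ref{locconc}) applies to each interior point of the subdivision and its two neighbors. The slopes of $\Psi$ between consecutive points are therefore nonincreasing. This gives (\ref{locconc}) for the chosen point and the two endpoints, so $\Psi$ is concave.

\textit{\textbf{Step (4)}}: By Lemma \ref{rec}(ii) and homogeneity, there is a convex combination $b=\sum_j\lambda_jb_j$ for which the first equality below holds. By (\ref{majorant}) and Step (3),
\[
V^*(G,\nu[\bar\alpha,b])=\sum_j\lambda_jV^*(G_j,\nu[\bar\alpha,b_j])\le\sum_j\lambda_j\Psi(b_j)\le\Psi(b)\le\Phi\big(z(b,\theta,q)\big).
\]
This is (\ref{ind}).
\end{proof}

For the converse, we use a protocol which leads the public belief along a prescribed walk.

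\begin{lemma}\label{converse}
If $\nu\seq\mu$, then (\ref{positive}) holds.
\end{lemma}

\begin{proof}
Fix a walk $W=(e_0\to\dots\to e_n)$ and a successor $e_{n+1}$ of $e_n$.

\textit{\textbf{Step (1)}}: We define a protocol and policies $\gamma^1$ and $\eta^2$. For $0\le k\le n+1$, let
\[
v_k=e_k^-,\qquad \beta_k=C\tau^k\,\omega_{e_{k-1},e_k}.
\]
Then $\beta_0=b^0$. For $k\le n$, we have $\beta_{k+1}\le\beta_k$ because $34\tau<1$, and Lemma \ref{geom}(ii) gives $f_{e_k}(\beta_k)=C\tau^{k+1}=f_{e_k}(\beta_{k+1})$.

We specify $\eta^2$ through the weights $\beta^h(v)=b^0(v)r^2(v,h)$. At a node $h$ of Player 2, any decomposition of $\beta^h$ into nonnegative vectors can be realized by his move. The protocol has nodes $N_0,\dots,N_{n+1}$ of Player 1, where $N_0$ is the root and $N_k$ has weight $\beta_k$. At $N_k$, Player 1 announces \emph{test} or \emph{continue}, except that only \emph{test} is available at $N_{n+1}$.
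\begin{itemize}
\item After \emph{test}, Player 2 moves to a node $A_k$ of weight $C\tau^k\delta_{v_k}$, or to a node $B_k$ of weight $\beta_k-C\tau^k\delta_{v_k}$.
\item After \emph{continue}, he moves to $N_{k+1}$, or to a node $E_k$ of weight $\beta_k-\beta_{k+1}$.
\end{itemize}
We call $A_k$, $B_k$, and $E_k$ \emph{final} nodes. At a final node, Player 1 announces a pair $(\tilde m,\tilde s)\in\mathcal{M}\times\{-1,1\}$, and play ends. Under $\gamma^1$, she chooses uniformly among the available moves at each $N_k$, independently of her measurement, and she announces her true measurement at a final node.

Let $\eta^1$ and $\gamma^2$ be the policies provided by Theorem \ref{sim}.

\textit{\textbf{Step (2)}}: We show that $\tilde m=m$ almost surely under $(\nu,\eta^1,\eta^2)$. By (\ref{match}), the law of $(x,\tilde m)$ is that of $(x,m)$ under $\mu$. By (\ref{marg}), this is also the law of $(x,m)$ under $\nu$. Given the two measurements, the play is independent of $x$, and $x$ has mean $p=t_m+\epsilon F_m(s,v)$. Therefore
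\[
0=E\big[(x-t_{\tilde m})^2-(x-t_m)^2\big]=E\big[(p-t_{\tilde m})^2-(p-t_m)^2\big].
\]
By the choice of $\epsilon$, the last integrand is strictly positive whenever $\tilde m\ne m$. The claim follows.

\textit{\textbf{Step (3)}}: For each node $h$, let
\[
z^h=(\xi^h,w^h,\sigma^h)=\sum_z\Lambda_{z^0}(z)\,r^2(z,h)\,z ,
\]
where $r^2$ now corresponds to $\gamma^2$. This vector equals $z^0$ at the root and is unchanged by a move of Player 1. At a node of Player 2, it is the sum of its values at the children. Moreover, $\sigma^h\ge0$.

Fix a final node $h$ and an announcement $(m,s)$. Consider the expectation of $x-t_m$ times the indicator of the corresponding leaf. Under $(\mu,\gamma^1,\gamma^2)$, it is a strictly positive multiple of $\tilde F_m(s,z^h)$, because the measurements are independent. Under $(\nu,\eta^1,\eta^2)$, independence and Step (2) show that it is a linear combination of $F_m(1,\beta^h)$ and $F_m(-1,\beta^h)$. The two expectations are equal by (\ref{match}). Thus, if $F_m(\cdot,\beta^h)$ vanishes, so does $\tilde F_m(\cdot,z^h)$. For $m\in\mathcal{I}$ and for $m\in\mathcal{R}$ respectively, this yields
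\begin{align}
f_e(\beta^h)=0\quad&\Longrightarrow\quad\xi^h_e=0,\label{wall}\\
\beta^h\text{ is a multiple of }\delta_{v(r)}\quad&\Longrightarrow\quad\ell_r(\xi^h)\le0.\label{vertex}
\end{align}

\textit{\textbf{Step (4)}}: Write $\xi^k=\xi^{N_k}$. Applying (\ref{wall}) at $E_k$ gives
\[
\xi^{k+1}_{e_k}=\xi^k_{e_k},\qquad0\le k\le n.
\]
By Lemma \ref{geom}(ii), we can apply (\ref{wall}) at $B_k$ to both $e_{k-1}$ and $e_k$. Hence $\xi^k$ and $\xi^{A_k}$ agree on these two edges. Applying (\ref{vertex}) at $A_k$ then gives
\[
\xi^k_{e_k}\le\tau M_{e_k}\xi^k_{e_{k-1}},\qquad\pi^\top\xi^k_{e_{k-1}}\ge0,\qquad1\le k\le n+1.
\]
At the root, $\xi^0_{e_0}=f_{e_0}(b^0)q^0_{e_0}=C\tau g$. Since the matrices $M_e$ are nonnegative, induction on $k$ yields $\xi^{n+1}_{e_n}\le C\tau^{n+1}g_W$. As $\pi\ge0$, we conclude that
\[
0\le\pi^\top\xi^{n+1}_{e_n}\le C\tau^{n+1}\,\pi^\top g_W .
\]
The walk $W$ was arbitrary, so (\ref{positive}) holds.
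\end{proof}

We can now state the main theorem.

\begin{theorem}\label{main}
No algorithm decides, given two finite information structures $\nu,\mu$ with rational probabilities and the same prior, whether $\nu\seq\mu$. This remains true when $\mathbb{X}=\{0,1\}$, the two measurements are independent under each structure, and the measurement spaces are certain fixed finite sets.
\end{theorem}

\begin{proof}
The structures constructed above are rational and can be computed from the instance $(P_1,P_2,\pi_0,S,\lambda)$. They have a binary state, the same prior, and independent measurements. The sizes of their measurement spaces depend only on $d_0$. By Lemmas \ref{forward} and \ref{converse}, $\nu\seq\mu$ is equivalent to (\ref{positive}), and hence to (\ref{empty}). The result follows from Theorem \ref{pfa}.
\end{proof}

\begin{corollary}\label{cor}
Fix the finite spaces of Theorem \ref{main}.
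\begin{itemize}
\item[(i)] The set of rational pairs with $\nu\seq\mu$ is not recursively enumerable. That is, there is no algorithmically checkable notion of finite certificate such that a pair has a certificate exactly when $\nu\seq\mu$.
\item[(ii)] The relation $\seq$ is not defined by any first-order formula over the real numbers with rational coefficients. In particular, it is not equivalent to the existence of finitely many stochastic matrices satisfying a finite system of rational polynomial equations and inequalities.
\item[(iii)] No computable function of a rational pair $(\nu,\mu)$ bounds the number of nodes in the smallest sequential game with $V^*(G,\nu)>V^*(G,\mu)$, for all pairs which have such a game.
\end{itemize}
\end{corollary}

\begin{proof}
The value is continuous in the cost. Hence, if $\nu\seq\mu$ fails, it fails for a game with rational costs. Such games can be enumerated, and their values can be computed by linear programming. The complement of the set in (i) is thus recursively enumerable, and (i) follows from Theorem \ref{main}.

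Part (ii) follows from Theorem \ref{main} and the decidability of the first-order theory of the real numbers \cite{Tarski}. For (iii), note that for a fixed protocol the existence of a cost with $V^*(G,\nu)>V^*(G,\mu)$ is a first-order statement. A computable bound would leave finitely many protocols to examine, and would make $\seq$ decidable.
\end{proof}

\subsection{Discussion}

Theorem \ref{main} also holds if sequential games may contain public chance moves which are independent of the state and the measurements. The value at a chance node is an average, so the induction in Lemma \ref{forward} extends to such games, and Lemma \ref{converse} does not use them.

The measurements in Theorem \ref{main} are independent, but they are not conditionally independent given $x$. For finite structures with conditionally independent measurements, $\seq$ coincides with $\lesssim$. Indeed, games with a single move compare the two channels of each player in Blackwell's sense, and the resulting kernels satisfy (\ref{garble}). Undecidability is thus caused by what the players know about each other's measurements beyond what the state explains.

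The ability to conceal an action also restores P\k{e}ski's criterion. Add to the state an independent key $K$, uniform on the integers modulo $N$ and observed only by Player 1. Given a simultaneous-move game in which she has $N$ actions, let her first announce $j$, and charge the cost $c(x,j-K,u^2)$. She secures the original value by announcing $u^1+K$, and Player 2 secures it by ignoring the announcement. By Theorem \ref{peski} and (\ref{implies}), two finite structures satisfy $\nu\lesssim\mu$ exactly when they are ordered by $\seq$ after adding a key of each size $N$.

We finish by proving the claim made in the introduction.

\begin{proposition}\label{worthless}
The structures $\nu,\mu$ of Example \ref{ex} satisfy $V^*(G,\nu)=V^*(G,\mu)$ for every sequential game $G$.
\end{proposition}

\begin{proof}
Since $\mu$ is obtained from $\nu$ by garbling $y^2$, (\ref{implies}) gives $\mu\seq\nu$. For the other direction, take nonnegative vectors $\alpha=(\alpha_0,\alpha_1)$ and $\beta=(\beta_*,\beta_0,\beta_1)$. Give mass $\alpha_y\beta_*$ to $(x,y^1)=(0,y)$, and mass $\alpha_y\beta_y$ to $(x,y^1)=(1,y)$. Put $\Delta(\beta)=\beta_1-\beta_0$.

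In $\nu_{\alpha,\beta}$, Player 2 observes $x$, and also $y^1$ when $x=1$. If $\Delta(\beta)\ge0$, we define $\mu_{\alpha,\beta}$ as well. In it Player 2 observes $x$, and when $x=1$ he receives the report \emph{failed}, with mass $\alpha_y\beta_0$ at $y^1=y$, or the report \emph{worked}, with mass $\alpha_1\Delta(\beta)$ at $y^1=1$. Example \ref{ex} is the case $\alpha=(1,1)$ and $\beta=(\frac14,\frac18,\frac38)$.

We claim that $V^*(G,\nu_{\alpha,\beta})\le V^*(G,\mu_{\alpha,\beta})$ whenever $\Delta(\beta)\ge0$. Suppose first that $\Delta(\beta)=0$. Under $\mu_{\alpha,\beta}$, the measurement $y^1$ is then independent of $(x,y^2)$, and Player 2 knows $x$. So (\ref{garble}) holds: $\kappa^1$ produces independent noise, and $\kappa^2$ draws from the conditional law of $y^2$ given $x$ under $\nu_{\alpha,\beta}$. In this case the claim holds for every $G$ by (\ref{implies}).

In general we use induction on the depth of $G$. At depth zero, the marginals on $x$ agree. If the root belongs to Player 1, use the same decomposition of $\alpha$ in both structures.

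If the root belongs to Player 2, let $\beta=\sum_j\beta^j$ be an optimal decomposition for $\nu_{\alpha,\beta}$ in Lemma \ref{rec}(ii). Let $I=\{j:\Delta(\beta^j)\ge0\}$. Since $\Delta(\beta)\ge0$, there is $t\in[0,1]$ such that $\beta^\circ=t\sum_{j\in I}\beta^j+\sum_{j\notin I}\beta^j$ satisfies $\Delta(\beta^\circ)=0$. Then
\begin{align*}
V^*(G,\nu_{\alpha,\beta})&\le(1-t)\sum_{j\in I}V^*(G_j,\nu_{\alpha,\beta^j})+V^*(G,\nu_{\alpha,\beta^\circ})\\
&\le(1-t)\sum_{j\in I}V^*(G_j,\mu_{\alpha,\beta^j})+V^*(G,\mu_{\alpha,\beta^\circ})\le V^*(G,\mu_{\alpha,\beta}).
\end{align*}
The first inequality is Lemma \ref{rec}(ii) applied at $\beta^\circ$. The second uses the induction hypothesis and the case $\Delta=0$. The third uses $V^*(G_j,\cdot)\le V^*(G,\cdot)$ and Lemma \ref{rec}(iii).
\end{proof}

The values of all simultaneous-move zero-sum games determine the distribution of the players' belief hierarchies \cite{GM}; see also \cite{GPR}. Proposition \ref{worthless} shows that the values of all sequential games do not even determine the distribution of second-order beliefs.

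\section{Conclusion}
We have studied the ordering of information structures induced by zero-sum games in which the players move one at a time on a finite tree and observe all actions. In standard Borel spaces it is characterized by the simulation of all finite protocols. It is strictly weaker than P\k{e}ski's ordering, and it is undecidable already for finite structures with a binary state. We have not determined whether equality of all sequential values is decidable, or whether the largest difference in value over sequential games with costs in $[-1,1]$ can be computed to a prescribed accuracy.

\begin{thebibliography}{99}

\bibitem{AH} R.~J. Aumann and S. Hart, {\em Bi-convexity and bi-martingales}, Israel J. Math., 54 (1986), pp.~159--180.

\bibitem{AM} R.~J. Aumann and M. Maschler, {\em Repeated Games with Incomplete Information}, MIT Press, Cambridge, MA, 1995.

\bibitem{Blackwell} D. Blackwell, {\em Equivalent comparisons of experiments}, Ann. Math. Statist., 24 (1953), pp.~265--272.

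\bibitem{BC} V.~D. Blondel and V. Canterini, {\em Undecidable problems for probabilistic automata of fixed dimension}, Theory Comput. Syst., 36 (2003), pp.~231--245.

\bibitem{deOliveira} H. de Oliveira, {\em Blackwell's informativeness theorem using diagrams}, Games Econom. Behav., 109 (2018), pp.~126--131.

\bibitem{Fan} K. Fan, {\em Minimax theorems}, Proc. Natl. Acad. Sci. USA, 39 (1953), pp.~42--47.

\bibitem{FKS} N. Fijalkow, S. Kiefer, and M. Shirmohammadi, {\em Trace refinement in labelled Markov decision processes}, Log. Methods Comput. Sci., 16 (2020).

\bibitem{GPR} F. Gensbittel, M. P\k{e}ski, and J. Renault, {\em Value-based distance between information structures}, Theor. Econ., 17 (2022), pp.~1225--1267.

\bibitem{GM} O. Gossner and J.-F. Mertens, {\em The value of information in zero-sum games}, preprint, 2001.

\bibitem{Greenshtein} E. Greenshtein, {\em Comparison of sequential experiments}, Ann. Statist., 24 (1996), pp.~436--448.

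\bibitem{Hirvensalo} M. Hirvensalo, {\em Improved undecidability results on the emptiness problem of probabilistic and quantum cut-point languages}, in SOFSEM 2007, Lecture Notes in Comput. Sci. 4362, Springer, 2007, pp.~309--319.

\bibitem{HY} I. Hogeboom-Burr and S. Y\"uksel, {\em Comparison of information structures for zero-sum games and a partial converse to Blackwell ordering in standard Borel spaces}, SIAM J. Control Optim., 59 (2021); arXiv:2005.06673.

\bibitem{HYteams} I. Hogeboom-Burr and S. Y\"uksel, {\em Zero-sum games involving teams against teams: Existence of equilibria, and comparison and regularity in information}, arXiv:2206.12048, 2022.

\bibitem{MHC} O. Madani, S. Hanks, and A. Condon, {\em On the undecidability of probabilistic planning and related stochastic optimization problems}, Artificial Intelligence, 147 (2003), pp.~5--34.

\bibitem{Paz} A. Paz, {\em Introduction to Probabilistic Automata}, Academic Press, New York, 1971.

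\bibitem{Peski} M. P\k{e}ski, {\em Comparison of information structures in zero-sum games}, Games Econom. Behav., 62 (2008), pp.~732--735.

\bibitem{PT} M. P\k{e}ski and J. Toikka, {\em Value of persistent information}, Econometrica, 85 (2017), pp.~1921--1948.

\bibitem{PZ} J.-P. Ponssard and S. Zamir, {\em Zero-sum sequential games with incomplete information}, Internat. J. Game Theory, 2 (1973), pp.~99--107.

\bibitem{RY} D. Revuz and M. Yor, {\em Continuous Martingales and Brownian Motion}, 3rd ed., Springer, Berlin, 1999.

\bibitem{Tarski} A. Tarski, {\em A Decision Method for Elementary Algebra and Geometry}, University of California Press, Berkeley, 1951.

\bibitem{vonStengel} B. von Stengel, {\em Efficient computation of behavior strategies}, Games Econom. Behav., 14 (1996), pp.~220--246.

\end{thebibliography}
\end{document}
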